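\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bY}{\overline{\mathbf{Y}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Normal}{\mathrm{Normal}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf The exact minimax risk of transfer learning from sources with unequal sparse differences}
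\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transfer learning (TL), a target parameter with no structure of its own can be estimated well if it shares most of its entries with a source parameter. Abba, Williams and Reich proved an upper bound on the risk in the $p$-dimensional normal-means problem, for one source, a known number of differences, and differences above a minimum size. We determine the minimax risk without these restrictions. There are $K$ sources of arbitrary sample sizes, and source $k$ differs from the target in at most $q_k$ entries, where $q_1\le\dots\le q_K$. Let $N_k$ be the combined sample size of the target and the first $k$ sources. If $K=o\{\log(p/q_K)\}$, the minimax risk at unit noise level is
\[
\frac{p}{N_K}+\{2+o(1)\}\sum_{k=1}^K q_k\log(p/q_k)\Big(\frac1{N_{k-1}}-\frac1{N_k}\Big).
\]
Under a mild side condition, one estimator attains this risk without knowing the $q_k$ or their order. The restriction on $K$ is sharp. For sources of equal size and sparsity, with $K$ proportional to $\log(p/q_K)$ and a fixed fraction of the data in the target, we find the exact constant that replaces $2$ and show that it is strictly larger.
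\end{abstract}

\section{Introduction}\label{s:intro}

TL uses data from related source tasks to improve estimation in a target task. A simple way to express relatedness is to suppose that the source and target parameters agree in most entries. When several sources are available they are rarely of equal value, since a small source may be very close to the target while a large one is much less so. It is then natural to ask how much each source can contribute, and whether that contribution can be realized without knowing which sources are the close ones.

Our starting point is Theorem 2 of \citet{abba}. It concerns $p$ normal means, a target sample of size $n_0$, a source sample of size $n_1$, and $q=o(p)$ entries in which the two mean vectors differ. Put $\sigma_n^2:=\sigma^2(1/n_0+1/n_1)$. The theorem states that a two-stage horseshoe estimator, tuned using $q$, has risk at most
\begin{equation}\label{eq:old}
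\frac{p\sigma^2}{n_1}+\sigma_n^2\,q\log(p/q)\{1+o(1)\},
\end{equation}
provided that each nonzero difference exceeds $\sqrt{2\sigma_n^2\log(p/q)}$ in magnitude. (Their display normalizes $n_0$ to one and has a further negative term, which is absorbed by the $o(1)$.) We replace this bound by matching upper and lower bounds for $K$ sources, each with its own sample size, sparsity and support. Our error term is small relative to the excess over the risk of ideal pooling, so the result remains informative when that excess is a vanishing part of the total. With one source, the result implies the bound \eqref{eq:old} for an estimator that does not use $q$. With several sources, the risk can be smaller by a power of $p$ than that of every method which merges the sources into one.

The sparse normal-means problem with a single sample is well understood. Its minimax risk $2q\log(p/q)\{1+o(1)\}$ is due to \citet{donoho}, and \citet{abdj} attain it adaptively. For the horseshoe prior, \citet{vdp} give the rate, \citet{ghosh} give the constant, and \citet{wakayama} gives the constant with a learned global scale, as well as the risk when the signals reach the threshold. Results of this type carry over to one source through Lemma \ref{l:split} below, so the main contribution here is the case $K\ge2$.

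In the TL literature, \citet{bastani} treats one source with a sparse difference, and \citet{li} treat many sources with a sparse target. Closest to our setting are \citet{xu} and \citet{huang}, who study linear regression with dense parameters and sparse heterogeneity. In our notation, \citet{huang} obtain the rate $p/N+\bar q/n_0$ up to logarithmic factors, where $N$ is the total sample size and $\bar q$ is the average of the $q_k$ weighted by sample size. They impose a balance condition on the sample sizes and prove rate optimality for a common sparsity level. We work in the normal-means model only, but obtain the logarithms and the constant for arbitrary sample sizes and unequal sparsities. For differences bounded in $\ell_2$-norm, \citet{chak} show that adaptation can be impossible with just two sources. Our result shows that sparse differences behave differently. Pooling along nested sets of sources appears in that paper, and sequential shrinkage toward sources appears in \citet{jing}.

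Section \ref{s:method} describes the model and the estimator, Section \ref{s:theory} states the results, and Section \ref{s:discussion} discusses their scope.

\section{Statistical model}\label{s:method}

Index the target by $0$ and the sources by $1,\dots,K$. By sufficiency, we may suppose that the data are the independent sample means
\[
\bY_k\sim\Normal(\bbeta_k,\sigma^2\bI_p/n_k),\qquad k=0,\dots,K,
\]
where $p\ge2$ and $\sigma$ is known. The $n_k$ may be any positive real numbers, which covers known unequal noise levels. Let $\bdelta_k:=\bbeta_k-\bbeta_0$. The goal is to estimate $\bbeta_0$ over
\[
\Theta(\bq):=\{(\bbeta_0,\bdelta_1,\dots,\bdelta_K):\ \bbeta_0\in\mathbb{R}^p,\ \norm{\bdelta_k}_0\le q_k\text{ for }1\le k\le K\},
\]
for integers $1\le q_1\le\dots\le q_K\le p$. The ordering is only a labeling convention, and our final estimator does not use it. Set $q_0:=0$ and
\[
N_k:=\sum_{l=0}^k n_l,\quad N:=N_K,\quad v_k:=\frac1{N_{k-1}}-\frac1{N_k},\quad
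f_k:=\frac1{N_{k-1}}-\frac1N,\quad L_k:=\log\frac p{q_k}.
\]
Thus $f_k=v_k+\dots+v_K$ and $f_{K+1}=0$.

Write $[m]:=\{0,\dots,m\}$. For a set $A$ of tasks, let $N_A:=\sum_{k\in A}n_k$ and $\bY_A:=\sum_{k\in A}n_k\bY_k/N_A$. The pooled mean $\bY:=\bY_{[K]}$ estimates $\bbeta_0$ with bias
\[
\bb:=\frac1N\sum_{k=1}^Kn_k\bdelta_k .
\]
We estimate this bias from the Helmert contrasts $\bX:=(\bX_1,\dots,\bX_K)$, where
$\bX_k:=(\bY_{[k]}-\bY_{[k-1]})/(\sigma\sqrt{v_k})$. These are an invertible linear function of the differences $\bY_k-\bY_0$. For $A\subset B$, the covariance of $\bY_A$ and $\bY_B$ is $\sigma^2\bI_p/N_B$. Hence the entries of $\bX$ are independent with unit variance, and are independent of $\bY$. The usual update of a sum of squares gives
\begin{equation}\label{eq:T}
T_{mj}:=\sum_{k=1}^mX_{kj}^2=\frac1{\sigma^2}\sum_{k=0}^mn_k(\overline Y_{kj}-\overline Y_{[m]j})^2 .
\end{equation}

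\subsection{Known sparsity}\label{s:known}

Given thresholds $u_1,\dots,u_K\ge0$, we add sources one at a time, separately in each coordinate $j$, until the tasks cease to look homogeneous. That is, we estimate $\beta_{0j}$ by $\overline Y_{[\hat m_j]j}$, where
\begin{equation}\label{eq:rule}
\hat m_j:=\max\{m\in[K]:\ T_{kj}\le u_k\text{ for all }1\le k\le m\}.
\end{equation}
This is a stopping rule in the spirit of \citet{lepski}. The implied estimate of $b_j$ is $\overline Y_j-\overline Y_{[\hat m_j]j}$, which is a function of $\bX$. Because $T_{kj}$ is cumulative, all the undetected differences in a coordinate must fit under a single threshold. This feature is responsible for the exact constant.

\subsection{Unknown sparsity}\label{s:unknown}

Let $\cM$ be the set of pairs $\gamma$ consisting of an ordering of the sources and a vector of thresholds in $\{0,1,\dots,U\}^K$, where $U:=\lceil(\sqrt{2\log p}+\sqrt{K+2})^2\rceil$. We place a uniform prior on $\cM$ and average the rules \eqref{eq:rule} under a tempered posterior, following \citet{leung} and \citet{dt}.

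To separate fitting from weighting, we use the randomization of \citet{nemirovski}. Put $\eta:=(K/\log p)^{2/3}$, draw independent $\bW_k\sim\Normal(\mathbf 0,\sigma^2\bI_p/n_k)$, and let
\[
\bY_k':=\bY_k+\eta^{1/2}\bW_k,\qquad \bY_k'':=\bY_k-\eta^{-1/2}\bW_k .
\]
These are two independent data sets from the same model, with $\sigma^2$ replaced by $(1+\eta)\sigma^2$ and $(1+1/\eta)\sigma^2$, respectively. Let $\hat\bb_\gamma$ be the bias estimate of rule $\gamma$, computed from the first data set at its own noise level. The second data set supplies
\[
\bV:=\bY''-\bY_0''\sim\Normal(\bb,\omega^2\bI_p),\qquad \omega^2:=(1+1/\eta)\sigma^2f_1 .
\]
Our estimator is
\begin{equation}\label{eq:est}
\hat\bbeta:=\bY-\EX_{\bW}\Big[\sum_{\gamma\in\cM}w_\gamma\hat\bb_\gamma\Big],\qquad
w_\gamma\propto\exp\Big\{-\frac{\norm{\bV-\hat\bb_\gamma}^2}{4\omega^2}\Big\},
\end{equation}
where the weights sum to one and $\EX_{\bW}$ integrates out the added noise. It depends on the sources only through their sample means and sizes.

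\section{Theoretical properties}\label{s:theory}

The proofs for this section are collected in Appendix A.1. Limits are taken as $p\to\infty$, and $K$, $n_k$ and $q_k$ may all depend on $p$. If every source were known to equal the target, the minimax risk would be $p\sigma^2/N$. We therefore study the \emph{regret}
\[
\cR(\tilde\bbeta;\Theta):=\frac1{\sigma^2}\sup_{\Theta}\EX\norm{\tilde\bbeta-\bbeta_0}^2-\frac pN,\qquad
\cR^*(\Theta):=\inf_{\tilde\bbeta}\cR(\tilde\bbeta;\Theta),
\]
where the infimum is over all estimators. The first lemma is a standard invariance reduction; compare \citet{bickel}.

\begin{lemma}\label{l:split}
For every function $\hat\bb$ of $\bX$,
\[
\EX\norm{\bY-\hat\bb-\bbeta_0}^2=p\sigma^2/N+\EX\norm{\hat\bb-\bb}^2 .
\]
If $\Theta=\mathbb{R}^p\times\Delta$, then $\sigma^2\cR^*(\Theta)$ is at least the Bayes risk for estimating $\bb$ from $\bX$, under any prior on $(\bdelta_1,\dots,\bdelta_K)\in\Delta$ with finite second moments.
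\end{lemma}

The regret turns out to be governed by
\[
\Gamma_m:=2\sum_{k=1}^mq_kL_kv_k,\qquad m\in[K].
\]

\begin{lemma}\label{l:rule}
If $q_K\le p/e$, the rule \eqref{eq:rule} with $u_k=\lceil(\sqrt{2L_k}+\sqrt{K+2})^2\rceil$ has regret at most $(1+5\sqrt{K/L_K})^2\,\Gamma_K$ over $\Theta(\bq)$.
\end{lemma}

The main theorem uses two assumptions, neither of which involves the sample sizes or the magnitudes of the differences.
\begin{itemize}
\item[(B1)] $K=o(L_K)$. For fixed $K$ this says only that $q_K=o(p)$.
\item[(B2)] $K(\log\log p)^3=o(q_1^3\log p)$.
\end{itemize}
Assumption (B2) is used only for adaptation. It holds if $K\le(\log p)^{1-c}$ for some $c>0$, and it follows from (B1) if $q_1\ge\log\log p$.

\begin{theorem}\label{t:main}
Let $\hat\bbeta$ be the estimator \eqref{eq:est}.
\begin{itemize}
\item[(i)] For all $p$, $K$, sample sizes and $\bq$, and every $m\in[K]$ with $q_m\le p/e$,
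\begin{equation}\label{eq:oracle}
\cR(\hat\bbeta;\Theta(\bq))\le(1+\eta)\Big\{pf_{m+1}+\big(1+5\sqrt{m/L_m}\big)^2\Gamma_m\Big\}+4(1+1/\eta)f_1\log|\cM|,
\end{equation}
where the term containing $\Gamma_m$ is zero for $m=0$.
\item[(ii)] Under (B1), $\cR^*(\Theta(\bq))=\Gamma_K\{1+o(1)\}$.
\item[(iii)] Under (B1) and (B2), $\hat\bbeta$ attains the minimax regret:
\[
\sup_{\Theta(\bq)}\EX\norm{\hat\bbeta-\bbeta_0}^2
=\frac{p\sigma^2}N+\{2+o(1)\}\,\sigma^2\sum_{k=1}^Kq_k\log(p/q_k)\Big(\frac1{N_{k-1}}-\frac1{N_k}\Big).
\]
\end{itemize}
\end{theorem}

The differences of source $k$ are paid for at the noise level of the target and all the closer sources combined. A small, close source is therefore useful because it helps to correct a larger, more distant one. For example, fix $K$ and take $\sigma=n_0=1$ and $n_k=q_k=\lceil p^{k/(K+1)}\rceil$. The maximum risk of $\hat\bbeta$ is then
\[
K\,p^{1/(K+1)}\log p\,\{1+o(1)\}.
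\]
Suppose instead that a fixed subset of the sources, with largest index $k$, is merged into one sample mean and the rest are discarded. The merged source has size $n_k\{1+o(1)\}$, and its difference from the target can be any $q_k$-sparse vector. By part (ii) for one source, every estimator based on these data has maximum risk at least of order $p/n_k+q_k\ge\sqrt p$.

Inequality \eqref{eq:oracle} also protects against unrelated sources, since it allows $q_{m+1}=\dots=q_K=p$. In particular, when $K=o(\log p)$, the choice $m=0$ shows that the risk never exceeds $\{1+o(1)\}p\sigma^2/n_0$, whatever the source means are.

To compare directly with \eqref{eq:old}, let $K=1$ and let $\Theta_+(q)$ be the part of $\Theta(q)$ in which every nonzero difference has magnitude at least $\sqrt{2\sigma_n^2\log(p/q)}$.

\begin{corollary}\label{c:one}
Let $K=1$ and $q=o(p)$. The maximum risk of $\hat\bbeta$ and the minimax risk both equal
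\[
\frac{p\sigma^2}{n_0+n_1}+c\,\Big(\frac{n_1}{n_0+n_1}\Big)^2\sigma_n^2\,q\log(p/q)\{1+o(1)\},
\]
with $c=2$ over $\Theta(q)$ and $c=1$ over $\Theta_+(q)$.
\end{corollary}

On $\Theta_+(q)$, both terms of \eqref{eq:old} are thus reduced by constant factors when $n_1/n_0$ is bounded. When $n_1/n_0\to\infty$, the bound \eqref{eq:old} is optimal to first order.

Finally, we ask whether (B1) is needed. For a distribution $G$ on $\mathbb{R}$ with finite variance, let $\mu(G)$ be its mean, let $\epsilon(G):=1-G(\{0\})$, and let
\[
J(G):=\KL\{G*\Normal(0,1)\,\|\,\Normal(\mu(G),1)\},
\]
where $\KL$ is the Kullback--Leibler divergence. For $\rho\in(0,1)$ and $x,\kappa>0$, define
\[
\Psi(x):=\sup\Big\{\frac{\mu(G)^2}{\epsilon(G)}:\ \epsilon(G)>0,\ \frac\rho2\mu(G)^2+J(G)\le x\Big\},\qquad
C(\kappa,\rho):=\frac{\kappa\rho}2\Psi(1/\kappa).
\]

\begin{theorem}\label{t:critical}
Let $n_1=\dots=n_K$ and $q_1=\dots=q_K=q=o(p)$. Suppose that
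\[
K/\log(p/q)\to\kappa\in(0,\infty),\qquad n_0/N\to\rho\in(0,1),\qquad q/\log K\to\infty .
\]
Then
\[
\cR^*(\Theta(\bq))=C(\kappa,\rho)\,\Gamma_K\{1+o(1)\}.
\]
Moreover, $1<C(\kappa,\rho)<\infty$ for every $\kappa>0$, and for fixed $\rho$ the constant $C(\kappa,\rho)$ is of order $\sqrt\kappa$ as $\kappa\to\infty$.
\end{theorem}

Consequently, (B1) cannot be weakened to $K\le cL_K$ for any $c>0$. The reason is a change in the least favorable configuration. Under (B1), it is enough for the sources to deviate together, on nested sets of coordinates. Once $K$ is of order $\log(p/q)$, a random fraction $\epsilon(G)<1$ of the sources can deviate in a coordinate and still be hard to tell from noise. The same sparsity budget then corrupts about $q/\epsilon(G)$ coordinates.

\section{Discussion}\label{s:discussion}

We have determined the cost of sparse differences between several sources and a target, shown that it can be attained adaptively, and located the number of sources at which the formula changes. The estimator \eqref{eq:est} is an average of pooling rules, and we make no claim that a horseshoe posterior mean attains the same risk when $K\ge2$. For one draw of the added noise it takes $O(pK|\cM|)$ operations, which is nearly linear in $p$ for fixed $K$ but grows quickly with $K$. The estimator behind Theorem \ref{t:critical} is a different one and uses $q$. Unequal sources in that regime, and regression designs, are not treated here.

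\section*{Appendix A.1: Proofs}

By scaling, take $\sigma=1$. When working in a single coordinate we drop the index $j$ and write $d=(d_1,\dots,d_K)$ for the differences, with $d_0:=0$. The law of the contrasts does not depend on the target mean, so in studying them we may write the observations as $y_k=d_k+\xi_k$, with independent $\xi_k\sim\Normal(0,1/n_k)$. The weighted means over a set $A$ of tasks are $\bar y_A$ and $\bar\xi_A$, and $\bar\xi:=\bar\xi_{[K]}$. The contrasts satisfy $X\sim\Normal(\theta(d),\bI_K)$ for an invertible linear map $\theta$, and by \eqref{eq:T},
\begin{equation}\label{eq:theta}
\norm{\theta(d)}^2=\sum_{k=1}^Kn_kd_k^2-Nb(d)^2,\qquad b(d):=\frac1N\sum_{k=1}^Kn_kd_k .
\end{equation}
We write $P:=\Normal(0,\bI_K)$, and $\Phi$ for the standard normal distribution function.

\begin{proof}[Proof of Lemma \ref{l:split}]
The identity holds because $\bY-\bbeta_0-\bb\sim\Normal(\mathbf 0,\bI_p/N)$ is independent of $\bX$. For the lower bound, extend the prior by taking $\bbeta_0+\bb\sim\Normal(\mathbf 0,a^2\bI_p)$ independently of the differences. The pairs $(\bbeta_0+\bb,\bY)$ and $(\bb,\bX)$ are then independent. Hence the Bayes risk for $\bbeta_0$ is $pa^2/(1+Na^2)$ plus the Bayes risk for $\bb$ given $\bX$. Let $a\to\infty$.
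\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rule}]
Fix a coordinate. The error in estimating $b$ is, up to sign, $e:=\bar y_{[\hat m]}-\bar\xi$. Let $S:=\{k:d_k\ne0\}$ and $r:=\min S$, with $r:=K+1$ if $S$ is empty. The variables $Z_k:=(\bar\xi_{[k]}-\bar\xi_{[k-1]})/\sqrt{v_k}$ are independent standard normal.

First suppose that $\hat m<r-1$, and let $k=\hat m+1$. Then $d_1=\dots=d_k=0$ and $T_k>u_k$. Therefore $|e|\le e_1$, where
\[
e_1^2:=\sum_{k=1}^K\Big(\sum_{l\ge k}\sqrt{v_l}Z_l\Big)^2\ind\{Z_1^2+\dots+Z_k^2>u_k\}.
\]
The $k$th term has expectation $v_k\PR(\chi^2_{k+2}>u_k)+f_{k+1}\PR(\chi_k^2>u_k)$. By Gaussian concentration of the Euclidean norm, both probabilities are at most $e^{-L_k}=q_k/p$. Thus $\EX e_1^2\le p^{-1}\sum_kq_kf_k$.

Next suppose that $\hat m=m\ge r-1$. With $A_m:=[m]\setminus S$,
\begin{equation}\label{eq:decomp}
e=(\bar y_{[m]}-\bar y_{A_m})+(\bar\xi_{A_m}-\bar\xi).
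\end{equation}
For the first term, write
\[
\bar y_{A_m}-\bar y_{[m]}=\sum_{k=0}^mn_k\Big(\frac{\ind\{k\in A_m\}}{N_{A_m}}-\frac1{N_m}\Big)(y_k-\bar y_{[m]}).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:T}, its square is at most $T_m(1/N_{A_m}-1/N_m)$. Now obtain $A_m$ from $[m]$ by deleting the elements of $S\cap[m]$ in decreasing order. Just after $k$ is deleted, the remaining set contains $[k-1]$, so its total sample size is some $x\ge N_{k-1}$. That deletion therefore raises the reciprocal sample size by $1/x-1/(x+n_k)\le v_k$. Since $T_m\le u_m\le u_k$ for $1\le k\le m$, we conclude that
\[
(\bar y_{[m]}-\bar y_{A_m})^2\le T_m\sum_{k\in S\cap[m]}v_k\le\sum_{k\in S}u_kv_k=:e_2^2 .
\]

The second term of \eqref{eq:decomp} is bounded by $e_3:=\max_{r-1\le m\le K}|\bar\xi_{A_m}-\bar\xi|$. The sets $[K]\supset A_K\supset\dots\supset A_{r-1}=[r-1]$ are nested and nonrandom, so the corresponding noise means have independent centered increments. Doob's inequality gives $\EX e_3^2\le4f_r\le4\sum_{k\in S}f_k$.

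In both cases $|e|\le e_1+e_2+e_3$. Each $k$ belongs to $S$ in at most $q_k$ coordinates. Summing over coordinates and applying Minkowski's inequality,
\[
\big(\EX\norm{\hat\bb-\bb}^2\big)^{1/2}\le\Big(\sum_kq_ku_kv_k\Big)^{1/2}+3\Big(\sum_kq_kf_k\Big)^{1/2}.
\]
The function $x\log(p/x)$ increases on $(0,p/e]$, so
\begin{equation}\label{eq:gamma}
\Gamma_K\ge2q_kL_kf_k,\qquad 1\le k\le K.
\end{equation}
Hence $\sum_kq_kf_k\le K\Gamma_K/(2L_K)$. Also $\sqrt{u_k}\le\sqrt{2L_k}+3\sqrt K$. The root mean squared error is therefore at most $\{1+6\sqrt{K/(2L_K)}\}\sqrt{\Gamma_K}$, and Lemma \ref{l:split} completes the proof.
\end{proof}

The lower bounds use the independent blocks method \citep[Chapter 8]{johnstone}, in the following form.

\begin{lemma}\label{l:block}
Let $\Pi$ be a distribution for $d$, let $Q$ be the resulting marginal law of $X$, and let $\Lambda:=dQ/dP$. In a block of $h\ge2$ coordinates, choose one coordinate uniformly, draw its differences from $\Pi$, and set all other differences to zero. For every $a>0$, the Bayes risk for estimating the indicator vector of the chosen coordinate from the contrasts is at least
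\[
Q\{\Lambda\le a(h-1)\}-6a .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:block}]
Let $j^*$ be the chosen coordinate. Its posterior probabilities are $\pi_j=\Lambda_j/\sum_i\Lambda_i$, and the Bayes risk is $1-\EX\sum_j\pi_j^2=1-\EX\pi_{j^*}$. Put $g:=Q\{\Lambda\le a(h-1)\}$, which we may assume is positive. Given $j^*$, the sum
\[
H:=\sum_{j\ne j^*}\Lambda_j\ind\{\Lambda_j\le a(h-1)\}
\]
is independent of $\Lambda_{j^*}$, with mean $(h-1)g$ and variance at most $a(h-1)^2g$. By Chebyshev's inequality, the event $E:=\{\Lambda_{j^*}\le a(h-1),\ H\ge(h-1)g/2\}$ has probability between $g-4a$ and $g$. On $E$ we have $\pi_{j^*}\le2a/g$. Thus $1-\EX\pi_{j^*}\ge\PR(E)-(2a/g)\PR(E)\ge g-6a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) We use the exponential weighting inequality of \citet{leung} and \citet{dt}. It states that if $\bV\sim\Normal(\bb,\omega^2\bI_p)$, the $\hat\bb_\gamma$ are fixed vectors, and the weights are as in \eqref{eq:est}, then
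\[
\EX\Big\|\sum_\gamma w_\gamma\hat\bb_\gamma-\bb\Big\|^2\le\min_\gamma\norm{\hat\bb_\gamma-\bb}^2+4\omega^2\log|\cM| .
\]
Apply it conditionally on the first data set. The correction to $\bY$ in \eqref{eq:est} is a function of $\bX$, so Lemma \ref{l:split} and Jensen's inequality give
\begin{equation}\label{eq:agg}
\EX\norm{\hat\bbeta-\bbeta_0}^2-\frac pN\le\min_\gamma\EX\norm{\hat\bb_\gamma-\bb}^2+4(1+1/\eta)f_1\log|\cM| .
\end{equation}

Choose $\gamma$ to have the natural ordering, the thresholds $u_1,\dots,u_m$ of Lemma \ref{l:rule} for $m$ sources, and $u_k=0$ for $k>m$. Then $\hat m\le m$ almost surely. At unit noise level the error in a coordinate is $(\bar y_{[\hat m]}-\bar\xi_{[m]})+(\bar\xi_{[m]}-\bar\xi)$. The first part is the error of the rule for $m$ sources, and depends on the noise only through $Z_1,\dots,Z_m$. The second part is independent of it, with mean zero and variance $f_{m+1}$. By Lemma \ref{l:rule}, the total mean squared error is at most the expression in braces in \eqref{eq:oracle}. Since $\Theta(\bq)$ is scale invariant, the added noise multiplies this bound by $1+\eta$.

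(ii) Lemma \ref{l:rule} gives the upper bound. For the lower bound, fix $\alpha\in(0,1)$. For each $k$, form $q_k-q_{k-1}$ blocks of $h_k:=\lfloor p/(Kq_k)\rfloor$ coordinates. At most $p$ coordinates are needed, so all the blocks can be taken disjoint. Independently in each block of type $k$, use the prior of Lemma \ref{l:block} with the nonrandom differences $d_l=c_k\ind\{l\ge k\}$. Set the remaining differences to zero. Source $l$ then differs from the target in $\sum_{k\le l}(q_k-q_{k-1})=q_l$ entries, so the prior is supported on $\Theta(\bq)$.

By \eqref{eq:theta}, $\norm{\theta(d)}^2=c_k^2N_{k-1}(N-N_{k-1})/N$ and $b(d)^2=f_k\norm{\theta(d)}^2$. Choose $c_k$ so that $\norm{\theta(d)}^2=2(1-\alpha)L_k$. Under $Q$, $\log\Lambda$ is then normal with mean $(1-\alpha)L_k$ and variance $2(1-\alpha)L_k$. By (B1), $\log(h_k-1)=L_k\{1-o(1)\}$ uniformly in $k$. Hence $Q\{\Lambda\le a(h_k-1)\}\to1$ uniformly in $k$, for each fixed $a>0$. Lemmas \ref{l:split} and \ref{l:block} yield
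\[
\cR^*(\Theta(\bq))\ge\{1-6a-o(1)\}\,2(1-\alpha)\sum_k(q_k-q_{k-1})L_kf_k .
\]
Because $L_k$ is nonincreasing in $k$,
\[
\sum_k(q_k-q_{k-1})L_kf_k=\sum_lv_l\sum_{k\le l}(q_k-q_{k-1})L_k\ge\sum_lv_lq_lL_l=\Gamma_K/2 .
\]
Letting $a$ and $\alpha$ tend to zero proves (ii).

(iii) Take $m=K$ in \eqref{eq:oracle}. Under (B1), $\eta\to0$ and $\log|\cM|=\log K!+K\log(U+1)=O(K\log\log p)$. By monotonicity of $x\log(p/x)$, we have $q_1L_1\ge\frac12\min(q_1,\log\log p)\log p$ for large $p$. By \eqref{eq:gamma} with $k=1$, the last term of \eqref{eq:oracle} divided by $\Gamma_K$ is
\[
O\Big\{\Big(\frac K{\log p}\Big)^{1/3}\max\Big(1,\frac{\log\log p}{q_1}\Big)\Big\},
\]
which tends to zero by (B1) and (B2). Combine this with (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:one}]
Both assumptions hold, and $v_1=f_1=(n_1/N)^2\sigma_n^2$. The claim for $\Theta(q)$ is therefore Theorem \ref{t:main}. Put $L:=\log(p/q)$. On $\Theta_+(q)$, each nonzero difference has $\theta(d)^2=d^2/\sigma_n^2\ge2L$.

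In \eqref{eq:agg}, take the threshold $u_1=t^2:=\lceil2L\rceil$. Apart from the scale factor $\sqrt{(1+\eta)v_1}$, this rule estimates $\nu:=\theta(d)/\sqrt{1+\eta}$ by $Z\ind\{|Z|>t\}$, where $Z\sim\Normal(\nu,1)$. If $\nu=0$, its risk is $O(te^{-t^2/2})=O(\sqrt L\,q/p)$. Otherwise $|\nu|=t+x$ with $x\ge-o(1)$, because $\eta\sqrt L\to0$. The risk is then at most
\[
1+(t+x)^2\Phi(-x)\le t^2\{1/2+o(1)\}+O(t)=L\{1+o(1)\},
\]
uniformly in $x$. The last term of \eqref{eq:agg} is $o(v_1qL)$, as shown above, so the regret is at most $v_1qL\{1+o(1)\}$.

For the lower bound, use $q$ blocks of size $h=\lfloor p/q\rfloor$, with $\theta(d)^2=2L$ and hence $b(d)^2=2Lv_1$. Under $Q$ we have $\log\Lambda\sim\Normal(L,2L)$, so $Q\{\Lambda\le a(h-1)\}\to1/2$ for each $a>0$. Apply Lemmas \ref{l:split} and \ref{l:block} and let $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:critical}]
Rescale so that $n_1=\dots=n_K=1$, which leaves $\cR^*/\Gamma_K$ unchanged. Put $L:=\log(p/q)$ and $\rho_p:=n_0/N$, so that $N=K/(1-\rho_p)$. Then $\Gamma_K/q\to2(1-\rho)^2/(\kappa\rho)$, and the first claim is equivalent to
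\begin{equation}\label{eq:goal}
\cR^*(\Theta(\bq))/q\longrightarrow(1-\rho)^2\Psi(1/\kappa).
\end{equation}
Write $D(G):=\rho\mu(G)^2/2+J(G)$. We use the following standard identity, in which $I$ denotes mutual information. If $\theta$ is random with finite second moment and $X\mid\theta\sim\Normal(\theta,\bI_K)$ has marginal law $Q$, then
\begin{equation}\label{eq:info}
\KL(Q\|P)=\tfrac12\EX\norm{\theta}^2-I(\theta;X).
\end{equation}
In one dimension it gives $J(G)=\Var(G)/2-I(G)$, where $I(G)$ is the mutual information between a draw from $G$ and its observation in standard normal noise.

\medskip\noindent\emph{Step 1: properties of $\Psi$.}
The Gaussian capacity bound $I(G)\le\frac12\log\{1+\Var(G)\}$ shows that $D(G)\le x$ implies $\Var(G)-\log\{1+\Var(G)\}\le2x$. It also implies $\mu^2\le2x/\rho$. By the Cauchy--Schwarz inequality, $\mu^2/\epsilon\le\mu^2+\Var(G)$. Hence $\Psi$ is finite, and $\Psi(x)=O(\sqrt x)$ as $x\to0$.

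Let $G_c$ be $G$ scaled by $c\in(0,1]$. The information $I(G_c)$ is concave in $c^2$ and vanishes at zero \citep{guo}, so $I(G_c)\ge c^2I(G)$ and $D(G_c)\le c^2D(G)$. Thus $c^2\Psi(x)\le\Psi(c^2x)\le\Psi(x)$, and $\Psi$ is continuous.

Let $A,A'$ be independent draws from $G$, each centered at $\mu$. If $|A|\le c$ almost surely, then bounding the Kullback--Leibler divergence by the chi-squared divergence gives
\begin{equation}\label{eq:chi}
J(G)\le\EX e^{AA'}-1\le\tfrac12e^{c^2}\Var(G)^2 .
\end{equation}
For $G=\mathrm{Bernoulli}(\epsilon)$ this gives $D(G)\le2\epsilon^2$, so $\Psi(x)\ge\sqrt{x/2}$ for $x\le2$. Hence $C(\kappa,\rho)$ is of order $\sqrt\kappa$ for large $\kappa$. Next, for any $\kappa>0$, let $G$ put mass $t$ at $0$ and mass $1-t$ at $\mu/(1-t)$, where $\mu^2=(2-t)/(\kappa\rho)$. As $t\to0$ we have $\Var(G)=O(t)$, so \eqref{eq:chi} gives $D(G)\le(1-t/2)/\kappa+O(t^2)$. For small $t>0$ this is at most $1/\kappa$, and therefore
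\[
C(\kappa,\rho)\ge\frac{1-t/2}{1-t}>1 .
\]

\medskip\noindent\emph{Step 2: the lower bound.}
Fix $\alpha\in(0,1)$ and a distribution $G$ with $\mu\ne0$ and $D(G)<1/\kappa$. Use $B:=\lfloor(1-\alpha)q/\epsilon\rfloor$ independent blocks of size $h:=\lfloor p/B\rfloor$, with $\Pi=G^{\otimes K}$. Then $\log h=L+O(1)$. Put $b_*:=(1-\rho)\mu$.

Let $\tilde Q$ be the law of $(y_0,\dots,y_K)$ when $d\sim\Pi$, and let $\tilde P$ be the law of $(b_*+\xi_0,\dots,b_*+\xi_K)$. They induce the laws $Q$ and $P$ on the contrasts. Let $\tilde\Lambda:=d\tilde Q/d\tilde P$. The target contributes $n_0b_*^2/2-n_0b_*y_0$ to $\log\tilde\Lambda$, and the sources contribute independent, identically distributed terms. By the law of large numbers, in $\tilde Q$-probability,
\[
\frac1K\log\tilde\Lambda\longrightarrow\frac{\rho}{1-\rho}\,\frac{b_*^2}2+J(G)+\frac{(\mu-b_*)^2}2=D(G).
\]
Also $\EX_{\tilde Q}[\Lambda/\tilde\Lambda]=\EX_P\Lambda=1$, so $\log\Lambda-\log\tilde\Lambda$ is bounded above in probability. Since $\kappa D(G)<1$, it follows that $Q\{\Lambda\le a(h-1)\}\to1$ for each $a>0$. By Lemma \ref{l:block}, the indicator vector $\bz$ of the $B$ chosen coordinates has Bayes risk at least $B\{1-o(1)\}$.

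Each $\norm{\bdelta_k}_0$ is binomial with mean at most $(1-\alpha)q$. By Chernoff's bound, the event $\Omega$ that all of them are at most $q$ has $\PR(\Omega^c)\le Ke^{-cq}\to0$ for some $c>0$. Let $\hat\bz$ be the posterior mean of $\bz$ under the prior conditioned on $\Omega$. It is a probability vector within each block, so $\norm{\hat\bz-\bz}^2\le2B$. Evaluating $\hat\bz$ under the unconditioned prior gives
\[
B\{1-o(1)\}\le\EX[\norm{\hat\bz-\bz}^2\mid\Omega]+2B\,\PR(\Omega^c).
\]
Moreover, $b(d)\to b_*$ in mean square under $\Pi$, so $\EX[\norm{\bb-b_*\bz}^2\mid\Omega]=o(B)$. By the triangle inequality, the Bayes risk for $\bb$ under the conditioned prior is at least $Bb_*^2\{1-o(1)\}$. Lemma \ref{l:split} now gives
\[
\liminf\cR^*(\Theta(\bq))/q\ge(1-\alpha)(1-\rho)^2\mu^2/\epsilon .
\]
Let $\alpha\to0$ and take the supremum over $G$. By continuity of $\Psi$, this proves the lower bound in \eqref{eq:goal}.

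\medskip\noindent\emph{Step 3: a pilot estimate.}
For the upper bound, we estimate $b$ in each coordinate by a pilot $\tilde b$ if a test rejects $d=0$, and by zero otherwise. Write $s=s(d):=\norm{d}_0$. Let $\psi_c(x):=\max\{-c,\min(x,c)\}$ and $\ell:=\log K$, and define
\[
F(x):=\psi_{\ell\sqrt K}\Big(\sum_{k=1}^K\psi_\ell(x_k)\Big),\qquad
\tilde b:=\frac1N\Big\{\sum_{k=1}^K(y_k-y_0)-F(y_1-y_0,\dots,y_K-y_0)\Big\}.
\]
With $\zeta_k:=\xi_k-\xi_0$, we have $N(\tilde b-b)=\sum_k\zeta_k-F(d+\zeta)$. The two truncations give
\[
|F(d+\zeta)-F(\zeta)|^2\le4\ell^2\min(s,\sqrt K)^2\le4\ell^2s\sqrt K .
\]
Each $\zeta_k$ has variance $O(1)$, and $\sum_k\zeta_k$ has variance $K+K^2/n_0=O(K)$. Hence $F(\zeta)=\sum_k\zeta_k$ outside an event whose probability decays faster than every power of $K$. By the Cauchy--Schwarz inequality, $\EX\{F(\zeta)-\sum_k\zeta_k\}^2=o(1)$. Therefore, uniformly over $d\ne0$,
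\begin{equation}\label{eq:pilot}
\EX(\tilde b-b)^2=O(\ell^2sK^{-3/2})=o(s/K).
\end{equation}
When $d=0$, we have $|\tilde b|\le(|\sum_k\zeta_k|+\ell\sqrt K)/N$, so every fixed moment of $\tilde b$ is bounded.

\medskip\noindent\emph{Step 4: the test.}
The test uses Bayes factors whose priors minimize a Kullback--Leibler divergence, a device also used by \citet{grunwald}. Fix $\alpha\in(0,1)$ and $\lambda>(1-\rho)^2\Psi\{(1+3\alpha)/\kappa\}$, and put $R:=\sqrt K+2\sqrt L$. By \eqref{eq:theta} and the Cauchy--Schwarz inequality, $\norm{\theta(d)}^2\ge\rho_p\norm{d}^2$, and so
\begin{equation}\label{eq:bsmall}
b(d)^2\le\frac{s\norm{d}^2}{N^2}\le\frac{s\norm{\theta(d)}^2}{\rho_pK^2}.
\end{equation}
For each integer $i$, define
\[
\cB_i:=\Big\{d:\ \norm{\theta(d)}\le2R,\quad \frac iK\le b(d)\le\frac{i+1}K,\quad b(d)^2\ge\frac{\lambda\max\{s(d),1\}}K\Big\}.
\]
These sets are compact because $s(d)$ is lower semicontinuous. By \eqref{eq:bsmall}, only $O(K)$ of them are nonempty.

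Let $\Pi$ be any prior on a nonempty $\cB_i$, let $Q$ be the marginal law of $X$, and let $G$ be the average of the $K$ marginals of $\Pi$. Then $\epsilon(G)=\EX s/K\ge1/K$, $\EX b=(1-\rho_p)\mu(G)$ and $\Var(b)\le K^{-2}$. Hence
\[
(1-\rho_p)^2\mu(G)^2\ge\EX b^2-K^{-2}\ge(\lambda-1/K)\,\epsilon(G).
\]
By the choice of $\lambda$, this forces $D(G)>(1+3\alpha)/\kappa$ for large $p$. Data processing, independence of the noise across sources, and concavity of mutual information in the input distribution give
\[
I(\theta(d);X)\le I(d;y_1,\dots,y_K)\le\sum_{k=1}^KI(d_k;y_k)\le KI(G).
\]
By \eqref{eq:theta}, $\EX\norm{\theta(d)}^2=K\Var(G)+K\rho_p\mu(G)^2-N\Var(b)$. Substituting in \eqref{eq:info},
\begin{equation}\label{eq:KL}
\KL(Q\|P)\ge K\Big\{J(G)+\frac{\rho_p}2\mu(G)^2\Big\}-\frac N{2K^2}\ge(1+2\alpha)L
\end{equation}
for large $p$, uniformly in $i$ and $\Pi$.

By weak compactness and lower semicontinuity, some prior on $\cB_i$ minimizes $\KL(Q\|P)$. Let $Q_i$ be its marginal law and $\Lambda^{(i)}:=dQ_i/dP$. Theorem 2.2 of \citet{csiszar} states that a minimizer $Q_i$ of $\KL(\cdot\|P)$ over a convex set satisfies $\KL(Q\|P)\ge\KL(Q\|Q_i)+\KL(Q_i\|P)$ for every $Q$ in the set. Taking $Q=\Normal(\theta(d),\bI_K)$ and using \eqref{eq:KL},
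\begin{equation}\label{eq:growth}
\EX_d\log\Lambda^{(i)}(X)\ge(1+2\alpha)L\qquad\text{for all }d\in\cB_i .
\end{equation}
The gradient of $\log\Lambda^{(i)}$ is a posterior mean of $\theta$, so it has norm at most $2R$. The Gaussian Poincar\'e inequality gives $\Var_d\{\log\Lambda^{(i)}(X)\}\le4R^2=O(L)$.

The test rejects when $\norm{X}>R$ or $\max_i\log\Lambda^{(i)}(X)>(1+\alpha)L$, the maximum being over the nonempty $\cB_i$. Set $\hat b:=\tilde b\,\ind\{\text{reject}\}$, which is a function of $X$.

\medskip\noindent\emph{Step 5: the risk.}
Suppose that $d=0$. By Gaussian concentration and Markov's inequality, the rejection probability is at most $e^{-2L}+O(K)e^{-(1+\alpha)L}\le e^{-(1+\alpha/2)L}$ for large $p$. The moments of $\tilde b$ are bounded, so H\"older's inequality gives $\EX\hat b^2=o(e^{-L})=o(q/p)$.

Suppose that $d\ne0$. Then
\[
\EX(\hat b-b)^2\le\EX(\tilde b-b)^2+b^2\,\PR_d(\text{accept}),
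\]
and the first term is $o(s/K)$ by \eqref{eq:pilot}. For the second term there are three cases.
\begin{itemize}
\item If $\norm{\theta(d)}>2R$, projecting $X$ on the direction of $\theta(d)$ gives $\PR_d(\text{accept})\le e^{-\norm{\theta(d)}^2/8}$. By \eqref{eq:bsmall}, the term is $O(s/K^2)$.
\item If $d\in\cB_i$ for some $i$, then \eqref{eq:growth} and Chebyshev's inequality give $\PR_d(\text{accept})\le4R^2/(\alpha L)^2\to0$. Since $b^2=O(s/K)$ by \eqref{eq:bsmall}, the term is $o(s/K)$.
\item Otherwise $b^2<\lambda s/K$.
\end{itemize}
Thus $\EX(\hat b-b)^2\le\{\lambda+o(1)\}s/K$, uniformly over $d\ne0$.

On $\Theta(\bq)$, the sum of $s$ over the $p$ coordinates is at most $Kq$. By Lemma \ref{l:split}, $\cR^*(\Theta(\bq))\le\{\lambda+o(1)\}q$. Let $\lambda$ decrease to $(1-\rho)^2\Psi\{(1+3\alpha)/\kappa\}$ and then let $\alpha\to0$. Continuity of $\Psi$ gives the upper bound in \eqref{eq:goal}.
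\end{proof}

\end{document}
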